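# Worst-Case Limits of the Heuristic Index for Spectrum Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Secondary User (SU) may access $L$ of $N$ channels whose occupancies by a Primary User (PU) are symmetric Markov chains with flip probabilities below $1/2$. It pays a penalty $\gamma$ per collision. Nam, Tripathi and Love proposed a heuristic index for this problem: the expected number of packets sent before the next collision. We study the fraction of the optimal reward that their policy guarantees. For independent channels, with ties resolved as specified below, the worst-case fraction is exactly $3/4$ for $\gamma=0$, exactly $1/2$ for $0<\gamma\le 1/2$, and zero for every $\gamma>1$. The guarantees rest on a lower bound on the collisions of every causal policy. We then consider throughput on correlated channels. If each channel keeps its flip probability given the joint past, the worst-case fraction is exactly $1/2$, which random access also guarantees. Under the same condition, the heuristic is nearly optimal when the flip probabilities sum to much less than $L$.

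## I. Introduction

Opportunistic access lets an SU transmit in the gaps that a PU leaves in licensed spectrum. When acknowledgements are the only feedback, the SU cannot look for a gap without risking a collision. It must therefore choose channels using observations of different ages.

Nam, Tripathi and Love [1] treat this problem through the Age of Information (AoI). They derive a Whittle index [2] and then introduce a simpler *heuristic index*, the expected length of the free run that a channel offers. The two perform almost identically in their simulations, and the heuristic remains defined when channels are correlated. No guarantee for it is proved in [1], and finding one for correlated channels is the first open problem listed there.

In this paper, we prove guarantees for the heuristic and construct examples showing how far they can be improved. The examples expose three weaknesses. The index tests slow channels too often, it gives priority to channels that the policy then declines to use, and it ignores information with lasting value.

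**Related Work.** For independent, identical, positively correlated channels without penalties, myopic access is optimal [3], [4]. Liu and Zhao [5] derive the Whittle index for general two-state channels and give approximation factors for identical ones. For non-identical channels, [6] studies asymptotic optimality in large systems.

The closest non-asymptotic result is due to Guha, Munagala and Shi [7]. They obtain a $(2+\epsilon)$-approximation with a different index, in a model that allows asymmetric chains and unequal rewards. On symmetric channels, random access already earns half of the optimal throughput. We know of no earlier index guarantee above $1/2$ that covers all $N$, $L$ and flip probabilities in this model.

Choosing a channel by its expected remaining idle time goes back at least to [8]. The analogous eviction rule is known to perform badly in Markov paging [9], and [10] shows that index policies can be suboptimal because they miss the value of information. Our lower bound uses potential functions, as in [7], and gives the competing policy extra information, in the spirit of [11]. Our $3/4$ example is modeled on Pigou's example in selfish routing [12].

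**Contributions.**

1. For independent channels, we bound the collisions of every causal policy from below, using the AoI process of the heuristic.
2. For independent channels, we find the exact worst-case ratio for $\gamma\in[0,1/2]$ and for $\gamma>1$. This includes the default $\gamma=1/2$ of [1]. For $1/2<\gamma\le1$ we obtain only bounds.
3. For correlated channels that keep their flip probabilities given the joint past, we prove a tight throughput ratio of $1/2$ and an additive guarantee.
4. For general finite-state PUs and $L=1$, we place the worst-case throughput ratio between $1/(N+1)$ and $1/N$.

**Organization.** Section II sets up the model. Section III proves the collision bound, and Section IV derives the ratios for independent channels. Section V treats correlation, and Section VI concludes. Full proofs are in the appendices.

## II. System Model

Let $X_i(t)=1$ if the PU occupies channel $i$ in slot $t$, and $X_i(t)=0$ otherwise. The SU knows the law of the occupancy process.

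**Assumption 1.** Given the past occupancies of all channels, channel $i$ changes state in the next slot with probability $q_i\in(0,1/2)$.

**Assumption 2.** The channels are independent and start from $X_i(0)=1$, matching the initialization in [1].

Both assumptions hold until Section V.

**Rewards.** In each slot the SU transmits on at most $L\le N$ channels and afterwards learns their states. A transmission earns $1$ on a free channel and $-\gamma$ on an occupied one, where $\gamma\ge0$. Let $R_T(\pi)$ be the expected reward of a causal policy $\pi$ over $T$ slots. Put $J(\pi)=\liminf_T R_T(\pi)/T$ and $J^*=\sup_\pi J(\pi)$.

**Heuristic Index.** Let $G_i(t)$ be the number of consecutive free slots on channel $i$ starting at $t$. The AoI $\Delta_i(t)$ is the time since the channel was last observed. Write $\rho_i=1-2q_i$. A channel last seen occupied $a$ slots ago is free with probability $q_iV_i(a)$, and $G_i(t)$ has conditional mean

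$$V_i(a)=\frac{1-\rho_i^a}{2q_i}=\sum_{k=0}^{a-1}\rho_i^k. \tag{1}$$

This is the heuristic index. It grows by at most one per slot, and

$$1\le V_i(a)<\frac1{2q_i},\qquad q_i\bigl(1+V_i(a)\bigr)<1. \tag{2}$$

**Thresholds.** As in [1], the threshold $H_i$ maximizes the single-channel reward

$$\lambda_i(a)=\frac{V_i(a)-\gamma}{V_i(a)+a},\qquad a\ge1,$$

with $H_i=\infty$ if no value is positive. Thus $H_i=1$ when $\gamma=0$, and $H_i$ is finite when $\gamma<1/(2q_i)$. Cross-multiplying shows that $\lambda_i(a)-\lambda_i(a+1)$ has the same sign as

$$V_i(a)-a\rho_i^a-\gamma(1+\rho_i^a). \tag{3}$$

**Heuristic Index Policy.** The policy $\pi_V$ is Algorithm 1 of [1] with the index (1). A channel last seen free is *held* and has infinite index. In slot $t$, the policy selects the set $S(t)$ of the $L$ channels with largest indices.

- It transmits on every held channel.
- Any other selected channel *starts a visit* if $\Delta_i(t)\ge H_i$.
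- The remaining selected channels are *blocked*, and their places stay unused.

Thresholds apply only to channels last seen occupied, following Definition 1 of [1]. Ties go to the lower AoI, as in [1], and we resolve remaining ties toward the larger $q_i$. We write $J_V=J(\pi_V)$.

> **Problem 1** *(Worst-Case Ratio).* Find $\alpha(\gamma)=\inf J_V/J^*$, where the infimum is over all $N$, $L$ and $q_1,\dots,q_N$ with $J^*>0$.

## III. A Lower Bound on Collisions

A visit continues until its first collision. We drop the channel subscript when it is clear, and $O(1)$ denotes a term bounded in $T$.

**Lemma 1.** *A visit that starts with index $V$ consists of its starting slot and $G$ held slots, where*

$$\mathbb P(G\ge k)=qV(1-q)^{k-1},\qquad k\ge1.$$

*Its expected length is $1+V$ and its expected reward is $V-\gamma$. Summing over visits that start by time $T$,*

$$R_T(\pi_V)=\mathbb E\sum_{\rm visits}(V-\gamma)+O(1). \tag{4}$$

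*Proof.* The channel is free with probability $qV$ and then stays free with probability $1-q$ per slot. The visit has $G$ successes and one collision. At most $L$ visits are unfinished at time $T$, and each has bounded expected remaining length. ∎

Consider *round robin* on $K$ identical channels, which uses one channel at a time and moves on at each collision. After the first round, every visit starts at AoI at least $K$. By the same accounting, its reward per slot is at least

$$\frac{V(K)-\gamma}{1+V(K)}. \tag{5}$$

We now run an arbitrary policy alongside $\pi_V$ on the same occupancies. The words "held" and "AoI" always refer to $\pi_V$. Define

$$c_i(a)=\frac1{1+V_i(a)}\quad(a\ge2),\qquad c_i(1)=1-c_i(2).$$

Let $\kappa_i(t)=q_i$ if channel $i$ is held, and $\kappa_i(t)=c_i(\Delta_i(t))$ otherwise.

**Lemma 2.** *Let $u_i(t)\in\{0,1\}$ be the access decisions of any causal policy. For every $i$ and $T$,*

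$$\mathbb E\sum_{t=1}^Tu_i(t)X_i(t)\ \ge\ \mathbb E\sum_{t=1}^Tu_i(t)\kappa_i(t).$$

*Proof.* The competitor may know of a free channel that $\pi_V$ has missed, but it pays in collisions to find one. Appendix A tracks this payment with a potential function. ∎

Among channels that are not held, $\pi_V$ selects those with the smallest $\kappa_i(t)$. We can therefore charge the competitor's reward to the visits of $\pi_V$. Put $g_i(a)=1-(1+\gamma)c_i(a)$ and

$$B_i(\Delta)=\sum_{a=1}^{H_i-1}g_i(a)+g_i(\Delta)+V_i(\Delta)\Bigl(1-\frac{(1+\gamma)q_i}{2}\Bigr). \tag{6}$$

> **Theorem 1.** *Under Assumptions 1 and 2, with $0\le\gamma\le1/2$, every causal policy $\pi$ satisfies*
> $$R_T(\pi)\le\mathbb E\sum_{\rm visits}B_i(\Delta)+O(1).$$
> *The sum is over the visits of $\pi_V$ that start by time $T$, where $i$ is the channel and $\Delta$ is the starting AoI.*

*Proof.* The three terms of (6) cover blocked, starting and held slots. See Appendix B. ∎

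## IV. Worst-Case Ratios for Independent Channels

> **Theorem 2.** *Under Assumptions 1 and 2, and with the tie rule of Section II,*
> $$\alpha(\gamma)=\begin{cases}3/4,&\gamma=0,\\ 1/2,&0<\gamma\le1/2,\\ 0,&\gamma>1.\end{cases}$$
> *Moreover, $\alpha(\gamma)\le1/2$ for all $\gamma>0$, and $\alpha(\gamma)>0$ for all $\gamma<1$.*

*Proof.* Appendix C proves the guarantees by comparing (4) with Theorem 1, one visit at a time. Appendices D and E give the examples. ∎

At $\gamma=0$, a very slow channel has index close to $2$ only two slots after a collision. Testing it that often uses capacity that faster channels could turn into packets.

At any $\gamma>0$, such a channel also has a large threshold. It stays at the top of the ranking while blocked, so the SU is idle for about half the time.

At $\gamma>1$, channels can be barely profitable. Their blocked periods can be arbitrarily longer than their visits, and enough of them will fill almost all of $S(t)$. This last example requires very large systems.

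The theorem also shows that removing the thresholds improves the worst case when $0<\gamma<1/3$. Without thresholds, the policy has at least $3/4$ of the optimal throughput. Since $V\ge1$, its collision rate is at most its throughput. Its reward is therefore at least $\frac34(1-\gamma)J^*$.

## V. Correlated Channel Occupancies

We now drop Assumption 2 and study throughput, so $\gamma=0$. Following [1], $\pi_V$ keeps its held channels and fills the other places in decreasing order of

$$V_i(t)=\mathbb E[G_i(t)\mid\text{the SU's observations before }t].$$

We assume that this expectation is computed exactly. The results of this section hold for every tie rule.

### A. Coupled Markov Channels

Assumption 1 allows arbitrary dependence among the flips within a slot. It is stronger than requiring each channel to be Markov on its own.

> **Theorem 3.** *Under Assumption 1, with $\gamma=0$ and $\sigma=\sum_iq_i$,*
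> $$J_V\ge\max\bigl\{L/2,\ J^*-\sigma-\sqrt{\sigma L}\bigr\}.$$
> *Conversely, for every $q\in(0,1/2)$ and $\epsilon>0$, there is an instance satisfying Assumption 1, with $L=1$ and all $q_i=q$, on which*
> $$J_V\le1/2+\epsilon,\qquad J^*\ge1-q-\epsilon.$$
> *This instance is driven by an irreducible finite Markov chain.*

*Proof.* In the example, one channel remains the complement of a reference channel for a long time. Short-lived decoys keep the heuristic from ever searching for it. See Appendix F. ∎

Since $J^*\le L$, letting $q\to0$ shows that the worst-case ratio is exactly $1/2$. So it is not enough for each channel to be slow. A sufficient condition for near-optimality is that $\sigma/L$ is small.

### B. General Finite-State Occupancies

A moving band need not satisfy Assumption 1. Without that assumption, no constant ratio is possible.

> **Theorem 4.** *Let $L=1$ and $\gamma=0$. Suppose the occupancies are a function of an irreducible finite Markov chain, and every channel is occupied in some state. Then $J_V\ge J^*/(N+1)$. For every $N\ge3$ and $\epsilon>0$, some such instance has $J^*=1$ and $J_V\le1/N+\epsilon$.*

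*Proof.* The example combines a sweeping band with one memoryless channel. See Appendix G. ∎

## VI. Conclusion

On independent symmetric channels, the heuristic index guarantees exactly three quarters of the optimal throughput. With its thresholds, it guarantees exactly half of the optimal reward for $0<\gamma\le1/2$, and no positive fraction for $\gamma>1$. On coupled Markov channels, its worst-case throughput ratio equals that of random access.

Three questions remain open: 1) the value of $\alpha(\gamma)$ for $1/2<\gamma\le1$, 2) whether applying the thresholds before ranking gives a constant ratio for all $\gamma$, and 3) the ratio under correlation when each channel is only marginally Markov.

## References

[1] H. Nam, V. Tripathi, and D. J. Love, "Using age of information for throughput optimal spectrum sharing," arXiv:2509.18465, 2025.

[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, 1988.

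[3] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, 2009.

[4] S. H. A. Ahmad and M. Liu, "Multi-channel opportunistic access: A case of restless bandits with multiple plays," *Proc. Allerton*, 2009.

[5] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access," *IEEE Trans. Inf. Theory*, 2010.

[6] W. Ouyang, A. Eryilmaz, and N. B. Shroff, "Downlink scheduling over Markovian fading channels," arXiv:1108.3768.

[7] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, 2010.

[8] L. Yang, L. Cao, and H. Zheng, "Proactive channel access in dynamic spectrum networks," *Physical Communication*, 2008.

[9] A. R. Karlin, S. J. Phillips, and P. Raghavan, "Markov paging," *SIAM J. Comput.*, 2000.

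[10] R. Ortner, D. Ryabko, P. Auer, and R. Munos, "Regret bounds for restless Markov bandits," arXiv:1209.2693.

[11] D. B. Brown, J. E. Smith, and P. Sun, "Information relaxations and duality in stochastic dynamic programs," *Oper. Res.*, 2010.

[12] T. Roughgarden and É. Tardos, "How bad is selfish routing?" *J. ACM*, 2002.

## Appendix A. Proof of Lemma 2: Collision Bound

Fix a channel. Let $\mathcal G_t$ contain the competitor's random seed and both policies' observations before slot $t$. Put $\beta_t=\mathbb P(X(t)=0\mid\mathcal G_t)$. The channels are independent and both policies are causal, so $\beta_t$ is determined by the time and outcome of the latest observation of this channel by either policy.

For $a\ge2$, define

$$\phi(a,\beta)=\bigl(c(a)(1+\beta/q)-1\bigr)^+.$$

Set $\Phi_t=0$ if the channel is held or has AoI one, and $\Phi_t=\phi(\Delta(t),\beta_t)$ otherwise. We claim that

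$$\mathbb E\bigl[u(t)(\kappa(t)-X(t))+\Phi_{t+1}\mid\mathcal G_t\bigr]\le\Phi_t. \tag{7}$$

Since $\Phi_1=0$ and $\Phi_{T+1}\ge0$, summing (7) proves the lemma.

If the channel is held, then $\mathbb E[X(t)\mid\mathcal G_t]=q$ and $\Phi_{t+1}=0$, so (7) holds. Otherwise, write $a=\Delta(t)$ and $\beta=\beta_t$. A transmission by $\pi_V$ makes $\Phi_{t+1}=0$. It therefore suffices to check (7) with $\Phi_{t+1}$ computed as if $\pi_V$ did not transmit.

**Case 1)** Suppose $u(t)=0$. The next belief is $\beta'=q+\rho\beta$.

If the latest observation was "occupied", it is at most $a$ slots old. Then $\beta'\le qV(a+1)$, so $\phi(a+1,\beta')=0$.

If it was "free", then $a\ge2$ and $\beta\ge1/2$. Hence $\beta'\le\beta$ and $c(a+1)\le c(a)$, so $\phi(a+1,\beta')\le\phi(a,\beta)$.

**Case 2)** Suppose $u(t)=1$. A collision leads to potential $\phi(a+1,q)=0$. A success leads to $\phi(a+1,1-q)=c(a+1)/q-1$, which is positive by (2). The left side of (7) is thus at most

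$$c(a)-1+\beta\,c(a+1)/q.$$

For $a\ge2$, this is at most $\phi(a,\beta)$. For $a=1$, we have $\beta=q$, and it equals $c(1)+c(2)-1=0$. ∎

## Appendix B. Proof of Theorem 1: Charging to Visits

By Lemma 2,

$$R_T(\pi)\le\mathbb E\sum_{t\le T}\sum_iu_i(t)\bigl(1-(1+\gamma)\kappa_i(t)\bigr).$$

Each factor $1-(1+\gamma)\kappa_i(t)$ is nonnegative, because $\kappa_i(t)\le2/3$ and $\gamma\le1/2$.

For each $i\in S(t)$, we will choose $\tilde\kappa_i(t)\le\kappa_i(t)$ such that $\tilde\kappa_i(t)\le\kappa_j(t)$ for all $j\notin S(t)$. Since $\pi$ uses at most $L$ channels, this gives

$$R_T(\pi)\le\mathbb E\sum_{t\le T}\sum_{i\in S(t)}\bigl(1-(1+\gamma)\tilde\kappa_i(t)\bigr). \tag{8}$$

**Channels that are not held.** Take $\tilde\kappa_i=\kappa_i$. At AoI two or more, the index exceeds one, and the cost is below $1/2$ and decreasing in the index. At AoI one, the index equals one, and the cost $1-1/(3-2q_i)$ is above $1/2$ and decreasing in $q_i$. The ranking and the tie rule therefore give the required order.

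**Held channels.** Suppose the current visit to $i$ started $k$ slots ago with index $V$. Take $\tilde\kappa_i=q_i/(1+q_ik)$, which is at most $q_i$. If $N=L$, nothing more is needed.

Otherwise, let $v_t$ be the $(L+1)$-th largest index in slot $t$. The $N-L$ channels outside $S(t)$ have indices at most $v_t+1$ in the next slot, so $v_{t+1}\le v_t+1$. Also $v_{t-k}\le V$, since $i$ was selected in slot $t-k$. By (2), every $j\notin S(t)$ satisfies

$$\kappa_j(t)\ge\frac1{1+v_t}\ge\frac1{1+V+k}\ge\frac{q_i}{1+q_ik}.$$

**Summation.** Let $K$ be geometric on $\{1,2,\dots\}$ with mean $1/q$. Lemma 1 and Jensen's inequality give

$$\mathbb E\sum_{k=1}^G\frac q{1+qk}=V\,\mathbb E\frac q{1+qK}\ge\frac{qV}2.$$

The held slots of a visit thus contribute at most $V(1-(1+\gamma)q/2)$ to (8) in expectation. Its starting slot contributes $g(\Delta)$. The blocked slots on that channel since its previous visit have distinct AoIs below $H$, so they contribute at most $\sum_{a<H}g(a)$. Blocked slots after a channel's last visit contribute $O(1)$, since $H$ is finite. ∎

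## Appendix C. Proof of Theorem 2: Guarantees

**Case 1) $\gamma=0$.** Here $H=1$. For $\Delta\ge2$ we have $g(\Delta)/V(\Delta)=c(\Delta)\le c(2)$. Also $g(1)/V(1)=c(2)$. Since

$$c(2)=\frac1{3-2q}\le\frac13+\frac q3,$$

we obtain $B(\Delta)\le\bigl(c(2)+1-q/2\bigr)V(\Delta)\le\frac43V(\Delta)$. Theorem 1 and (4) give $J^*\le\frac43J_V$.

**A bound on the threshold.** Let $0<\gamma<1$ and $x=H-V(H)$. We claim that

$$x\le x_\gamma:=\frac{2\gamma}{\sqrt{1-\gamma^2}}. \tag{9}$$

If $H=1$, then $x=0$. If $H\ge2$, put $z=\rho^{H-1}$. Applying (3) at $a=H-1$ gives

$$V(H)-Hz\le\gamma(1+z).$$

The left side is $\sum_{k=0}^{H-1}(\rho^k-z)\ge1-z$. Hence

$$z\ge\frac{1-\gamma}{1+\gamma}. \tag{10}$$

The arithmetic–geometric mean inequality gives $V(H)\ge H\sqrt z$, so

$$x\le H(1-\sqrt z)\le\frac{V(H)-Hz}{\sqrt z}\le\gamma\,\frac{1+z}{\sqrt z}.$$

The last expression decreases on $(0,1]$. Substituting (10) proves (9).

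**Case 2) $0<\gamma\le1/2$.** By Theorem 1 and (4), it suffices to prove $B(\Delta)\le2(V(\Delta)-\gamma)$ for all $\Delta\ge H$.

Increasing $\Delta$ by one raises $V$ by $\rho^\Delta$ and lowers $c$ by at most $\rho^\Delta/2$. It thus raises $B$ by at most $2\rho^\Delta$, so we only need to check $\Delta=H$. There, the inequality rearranges to

$$\frac{x+2\gamma}{1+\gamma}\le\sum_{a=1}^Hc(a)+\frac{qV(H)}2. \tag{11}$$

Suppose $H=1$ and put $D=\gamma/(1+\gamma)\le1/3$. By (3), $q\ge D$. The left side of (11) is $2D$, and the right side is at least $1/2+D/2\ge2D$.

Suppose $H\ge2$. By (9), $x\le2/\sqrt3<7/6$. The left side of (11) increases with $\gamma$ for fixed $x<2$, so it is at most $\frac23(1+x)$. We use $c(1)+c(2)=1$ in each remaining case.

- If $H=2$, then $x=2q$, and (10) gives $q\le1/3$. The right side is $1+q(1-q)$. This is at least $\frac23(1+2q)$ because $q^2+q/3\le1/3$.
- If $H=3$, then $c(3)=1/(4-x)\ge1/4+x/16$ and $qV(3)/2=(1-\rho^3)/4\ge x/8$. The right side is at least $5/4+3x/16$. This is at least $\frac23(1+x)$ because $x<28/23$.
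- If $H\ge4$, the right side is at least $1+1/4+1/5>13/9>\frac23(1+x)$.

Hence $J^*\le2J_V$.

**Case 3) $1/2<\gamma<1$.** A visit and its preceding blocked slots occupy a place in $S(t)$ for at most $H+V$ slots in expectation. By (9), this is at most $(2+x_\gamma)V$. The visit earns at least $(1-\gamma)V$ in expectation. Thus $J_V\ge(1-\gamma)L/(2+x_\gamma)$, while $J^*\le L$. ∎

## Appendix D. Proof of Theorem 2: Tightness of 3/4 and 1/2

**Case 1) $\gamma=0$.** Let $k>4$ and $L=3k$. Take $4k$ slow channels with flip probability $q$, and $k^2$ fast channels with flip probability $1/4+1/k$. We let $q\to0$ first and then $k\to\infty$. For small $q$, a slow channel with AoI at least two outranks every fast channel that is not held.

Suppose $d_t\ge1$ fast visits start in slot $t>1$, and $h_t$ slow channels are held. Every slow channel is then either accessed at $t$ or had a collision at $t-1$. There are at most $L-d_t$ of the first kind and at most $L-h_t$ of the second. Hence $d_t\le2k-h_t$.

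Let $F_t$ count the free slow channels. In such a slot, each of them is held, starts a successful visit, or has just flipped. Let $e_t$ be the number of successful slow starts plus the number of slow flips. In every slot $t>1$,

$$d_t\le(2k-F_t)^++e_t.$$

A successful visit ends with a flip, so $e_t$ has long-run mean at most $8kq$. Also $F_t$ converges in law to $F\sim{\rm Bin}(4k,1/2)$, and $\mathbb E(2k-F)^+\le\sqrt k/2$. Slow channels yield at most $2k$ packets per slot, and a fast visit yields at most two in expectation. Therefore

$$J_V\le2k+\sqrt k+16kq.$$

A competitor assigns $2k$ places to the slow channels and uses frames of length $\lceil q^{-1/2}\rceil$. It tests all slow channels in the first two slots of a frame. For the rest of the frame, it uses as many of those found free as it can. As $q\to0$, this yields $\mathbb E\min(F,2k)\ge2k-\sqrt k/2$ per slot.

Each of its other $k$ places runs round robin on its own $k$ fast channels. By (5), each earns at least $2/3-o(1)$ as $k\to\infty$. Thus $J^*\ge8k/3-o(k)$, and $\alpha(0)\le3/4$.

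**Case 2) $\gamma>0$.** Let $L=1$. Choose $q'$ small and then $K$ large, so that round robin on $K$ channels with flip probability $q'$ earns at least $1-\epsilon$ by (5). Add one channel with flip probability $q\to0$. By (3), its threshold satisfies

$$\gamma\le V(H)-H\rho^H\le H(1-\rho^H)\le2qH^2,$$

so $H\to\infty$.

Put $A=\lceil1/q'\rceil$. For small $q$, the added channel has index above $1/(2q')$ once its AoI reaches $A$. Other visits can therefore start only within $A$ slots of a collision on it, or of time zero. These collisions are at least $H$ slots apart, so the other channels earn at most $A/(2q'H)\to0$ per slot. The added channel earns at most $1/2$. Hence $\alpha(\gamma)\le1/2$. ∎

## Appendix E. Proof of Theorem 2: Penalties Above One

Fix $\gamma>1$ and let $\epsilon\to0$. In this appendix, implied constants depend only on $\gamma$.

**Construction.** Type 1 channels have $1/(2q)=m:=\gamma+\epsilon$. Type 2 channels have $1/(2q')=\gamma+\epsilon/2$. The symbols $\rho$, $V$ and $H$ refer to type 1. Note that $\rho\to1-1/\gamma\in(0,1)$.

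Let $A$ be the least integer with $m\rho^A\le\epsilon/2$. At AoI $A$ or more, a type 1 channel outranks every type 2 channel that is not held. By (3),

$$\rho^H(m+H+\gamma)\le\epsilon<2m\rho^{A-1}.$$

It follows that $H\to\infty$ and $w:=H-A\to\infty$.

Choose a multiple $L$ of $w$ with $L\ge\rho^{-2H}$. Put $f=L/w$ and $\delta=w\rho^H$, so that $H\sqrt\delta\to0$. Take $L+Hf$ channels of type 1. Take $LK$ channels of type 2, with $K$ so large that their index at AoI $K$ is at least $\gamma+\epsilon/4$.

By (5), $J^*=\Omega(\epsilon L)$. Every visit has expected reward at most $\epsilon$. It remains to show that $\pi_V$ starts only $o(L)$ visits per slot. Type 1 visits start at rate at most $(L+Hf)/H=o(L)$. We show that blocked type 1 channels exclude almost all type 2 visits.

**Flow estimates.** Let $p_t$, $h_t$ and $n_t$ count the type 1 channels that start a visit, are held, and collide in slot $t$, respectively. Given the SU's history, collisions are independent. Their probability is $q$ for a held channel and within $\rho^H/2$ of $1/2$ for a starting channel. Hence

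$$n_t=\frac{p_t}2+qh_t+\xi_t,\qquad h_{t+1}=\frac{p_t}2+(1-q)h_t-\xi_t, \tag{12}$$

where $\mathbb E|\xi_t|\le(L\rho^H+\sqrt L)/2\le f\delta$.

Call a slot *bad* if more than $L-f$ channels of either type are held. Every transmission collides with probability at least $q$, so the number held is stochastically dominated by ${\rm Bin}(L,1-q)$. For small $\epsilon$ we have $f\le qL/2$. By Chebyshev's inequality, a slot is bad with probability $O(1/L)=O(\delta)$.

In a slot that is not bad, either $p_t\ge f$ or every type 1 channel with AoI at least $H$ starts a visit. This has two consequences.

(i) If slot $t+H$ is not bad, then $p_{t+H}\ge\min(f,n_t)$.

(ii) Among any $H$ consecutive slots, none of them bad, some slot has $p_t\ge f$. Otherwise, every type 1 channel not held in the first of these slots would start a visit during them. There are at least $Hf$ such channels, which is a contradiction.

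**The flow evens out.** Let $\psi(y)=(1-y/f)^+$. Define $P_t=\psi(p_t)$, $Y_t=\psi(2qh_t)$ and $U_t=\psi(n_t)$, all in $[0,1]$. The function $\psi$ is convex and $1/f$-Lipschitz, so (12) and (i) give

$$\begin{aligned}Y_{t+1}&\le qP_t+(1-q)Y_t+|\xi_t|/f,\\ U_t&\le(P_t+Y_t)/2+|\xi_t|/f,\\ P_{t+H}&\le U_t+\mathbf 1\{t+H\text{ is bad}\}.\end{aligned} \tag{13}$$

Write $\langle\cdot\rangle$ for the expected average over $T$ slots, with $T$ large enough that boundary terms are $O(\delta)$. For $a,b\in[0,1]$ and $e\ge0$, the inequality $a\le b+e$ implies $a^2\le b^2+2e$. Squaring and averaging the first line of (13) therefore gives

$$\langle Y^2\rangle\le\langle P^2\rangle-(1-q)\langle(P-Y)^2\rangle+O(\delta).$$

The other two lines give $\langle P^2\rangle\le\langle Y^2\rangle+O(\delta)$. Hence $\langle|P-Y|\rangle=O(\sqrt\delta)$.

If none of the slots $t-H,\dots,t-1$ is bad, then (ii) gives $P_s=0$ for one of them. Iterating the first line of (13) from that slot yields

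$$Y_t\le\sum_{r=t-H}^{t-1}\bigl(2|P_r-Y_r|+|\xi_r|/f\bigr).$$

The excluded event has probability $O(H\delta)$. Thus $\langle Y\rangle=O(H\sqrt\delta)$, and (13) gives $\langle U\rangle=O(H\sqrt\delta)=o(1)$.

**Blocking.** In a slot $t>H$, exactly $\sum_{a=A}^{H-1}n_{t-a}$ type 1 channels have AoI in $[A,H-1]$. All of them outrank the type 2 channels that are not held. Since $L=wf$, the number of type 2 starts is at most

$$\Bigl(L-\sum_{a=A}^{H-1}n_{t-a}\Bigr)^+\le f\sum_{a=A}^{H-1}U_{t-a}.$$

Its long-run mean is $o(L)$. Therefore $J_V=o(\epsilon L)$. Every visit has positive expected reward, so $J_V\ge0$ on all instances, and $\alpha(\gamma)=0$. ∎

## Appendix F. Proof of Theorem 3: Coupled Channels

**Guarantees.** Let $b_i(t)$ be the probability that channel $i$ is free, given the SU's observations. Assumption 1 gives $V_i(t)=b_i(t)/q_i\ge1$, and Lemma 1 still holds. Each visit has one collision and at least one expected success. All $L$ places are used, so $J_V\ge L/2$.

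Suppose $p$ visits start in a given slot, and let $F$ count the unselected free channels. Any competitor's throughput in this slot exceeds that of $\pi_V$ by at most $\min(p,F)$ plus the number of collisions on held channels. The latter number has mean at most $\sigma$.

If $p\ge1$, let $v$ be the smallest starting index. Every unselected channel has $b_i\le q_iv$. Given the history of $\pi_V$,

$$\mathbb E\min(p,F)\le\min(p,\sigma v)\le\sqrt{\sigma pv}.$$

By (4), the long-run mean of $pv$ is at most $L$. Jensen's inequality gives $J^*\le J_V+\sigma+\sqrt{\sigma L}$.

**Construction.** The PU has state $(Z,I,\Theta)\in\{0,1\}\times[M]\times[2M]$. There are $3M+1$ channels:

- one *reference*, with occupancy $Z$;
- $M$ *decoys*, with occupancies $Z\oplus\mathbf 1\{I=j\}$ for $j\in[M]$;
- $2M$ *candidates*, with occupancies $Z\oplus\mathbf 1\{\Theta=k\}$ for $k\in[2M]$.

Initially $Z=1$, while $I$ and $\Theta$ are independent and uniform. In each slot, a *refresh* occurs independently with probability $2q$. A refresh redraws $Z$ and $I$ uniformly. With probability $\eta>0$, it also redraws $\Theta$ uniformly. All draws are independent.

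The chain is irreducible. At a refresh, each channel flips with probability $1/2$ whatever the past. So Assumption 1 holds with every $q_i=q$, and $\pi_V$ ranks channels by $b_i(t)$.

**The heuristic never uses a candidate.** Suppose it has used none before slot $t$ and now starts a visit. Then $\Theta(t)$ is uniform and independent of its observations together with $Z(t)$. Let $\beta$ be the belief that the reference is free. The average decoy belief is $\beta+(1-2\beta)/M$. Every candidate has belief $\beta+(1-2\beta)/(2M)$, the midpoint of these two numbers.

If $\beta\ne1/2$, the reference or some decoy is strictly better than every candidate. If $\beta=1/2$, then $t>1$, and the channel that just collided has belief $q<1/2$. That channel must be a decoy. The decoy beliefs average $1/2$, so another decoy is strictly better than every candidate. The claim follows by induction.

**Its throughput.** Success in slot $t$ requires either $Z(t)=0$ or a transmission on decoy $I(t)$. Let $\tau\le t$ be the latest refresh, with $\tau=0$ if there is none. Condition on the refresh times, the path of $Z$, the values of $I$ before $\tau$, and any random tie-breaking. Then $I(\tau)$ is uniform.

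From slot $\tau$ until it first uses decoy $I(\tau)$, the policy observes only $Z$. Its choices up to that point follow a sequence that does not depend on $I(\tau)$. It therefore finds that decoy by time $t$ with probability at most $(t-\tau+1)/M$. Since $\mathbb E[t-\tau+1]\le1/(2q)$,

$$J_V\le\frac12+\frac1{2qM}.$$

Fix $M\ge1/(2q\epsilon)$.

**A better policy.** First suppose that $\Theta$ never changes. Test candidate $k$ by accessing the reference and then candidate $k$ in consecutive slots. The outcomes differ with probability $1-q$ if $k=\Theta$, and with probability $q$ otherwise, independently across tests. A fixed number of tests thus identifies $\Theta$ with probability at least $1-\epsilon/3$, from any initial state.

Now switch between the reference and the identified candidate at every collision. If the identification is correct, these channels are complementary. Each transmission after the first then succeeds with probability $1-q$.

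Restart this procedure every $T_0$ slots. Choose $T_0$ so that the tests and the first transmission take at most a fraction $\epsilon/3$ of the time. Finally choose $\eta\le\epsilon/(3T_0)$, so that $\Theta$ is redrawn during a frame with probability at most $\epsilon/3$. This gives $J^*\ge1-q-\epsilon$. ∎

## Appendix G. Proof of Theorem 4: General Occupancies

Under the stated hypotheses, free runs have uniformly bounded conditional means. Hence (4) holds with $\gamma=0$.

The number of held slots is at most the number of successes of $\pi_V$. Every other slot starts a visit, with index $V=\max_iV_i(t)$. In such a slot, the conditional probability that any channel is free is at most $\sum_iV_i(t)\le NV$. Summing over both kinds of slot gives $J^*\le(N+1)J_V$.

For the example, let a band cover all but one of channels $1,\dots,N-1$. The free position advances cyclically by one channel per slot, from a uniform initial position. Independently, channel $N$ is free in each slot with probability $\omega$, where $1/N<\omega<\min(1,1/N+\epsilon)$.

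As long as no swept channel has been observed, each has index $1/(N-1)$. Channel $N$ has index at least $\omega/(1-\omega)>1/(N-1)$. The heuristic therefore uses only channel $N$, and $J_V=\omega$. A competitor waits on channel 1 for a success and then follows the free position, so $J^*=1$. ∎
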